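# Sharp Excess Risk Rates for Gradient Learning With the Mode-Induced Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparse gradient learning with the mode-induced loss (SGLML) is a robust kernel method for model-free variable selection. For sample size $n$ and loss scale $\sigma$, its known excess risk bound is of order $\sigma^{-1}(n^{1-\mu}\sigma^2)^{-1/4}$ at best. That bound also has a term linear in the dimension, and it requires the kernel matrix to have norm $O(n^\mu)$ with $\mu<1$. We remove the requirement and the dimension term, and determine the exact worst-case rates of the same estimator. When the regularization parameter is fixed in advance, the rate is $\sigma^{-1}(n\sigma^2)^{-1/3}$. When it is chosen by hold-out and the loss is smooth, the rate improves to $\sigma^{-1}(n\sigma^2)^{-2/5}$. Both upper bounds hold for every bounded kernel and every noise distribution. Matching lower bounds show that no choice made in advance beats the first rate and that no choice at all beats the second. Sharp rates under polynomial eigenvalue decay are also obtained.**

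***Index Terms*— Coefficient-based regularization, gradient learning (GL), hold-out, learning theory, lower bound, mode-induced loss.**

## I. Introduction

Gradient learning (GL) measures the relevance of a covariate by the corresponding partial derivative of the target function, so it needs no linear or additive model. It was introduced with the square loss by Mukherjee and Zhou [2]. Later work added sparse penalties [3], a coefficient-based hypothesis space [4], and the correntropy-induced loss [5]. Chen et al. [1] combined the coefficient-based space with the loss of modal regression [6], [7]. The resulting method is sparse GL with the mode-induced loss (SGLML).

The main guarantee for SGLML is the excess risk bound in [1, Theorem 1]. It has three limitations. Its eigenvalue condition fails for every fixed nontrivial kernel and input distribution. Its rate is at best $n^{-1/4}$. It also grows linearly with the number of covariates. We know of no later improvement of this bound, and of no lower bound for the estimator.

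This article determines the worst-case excess risk of SGLML. The answer depends on how the regularization parameter $\lambda$ is chosen. Our contributions are as follows.

1) We prove an oracle inequality with no condition on the eigenvalues, the input density or the noise. It implies the nonasymptotic bound of [1] up to constants and gives the rate $n^{-1/3}$ in any dimension (Theorem 1).
2) For smooth losses, including all those used in [1], we prove that hold-out selection of $\lambda$ gives the faster rate $n^{-2/5}$ (Theorem 2).
3) We prove that both rates are exact in $n$ and $\sigma$ (Theorem 3). Hold-out is therefore polynomially better than every choice of $\lambda$ made in advance, and no other tuning rule improves its worst-case rate.

Table I compares the bounds when the diameter of the input space and the norm of the target gradient are fixed.

**TABLE I. Excess risk bounds for SGLML with a bounded kernel**

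| Result | Choice of $\lambda$ | Eigenvalue condition | Dimension term | Rate | Matching lower bound |
|---|---|---|---|---|---|
| [1, Theorem 1] | in advance | $O(n^\mu)$, $\mu<1$ | $p/(\sigma^2\sqrt n)$ | $\sigma^{-1}(n^{1-\mu}\sigma^2)^{-1/4}$ | × |
| Theorem 1 | in advance | none | none | $\sigma^{-1}(n\sigma^2)^{-1/3}$ | ✓ |
| Theorem 2 | hold-out | none | none | $\sigma^{-1}(n\sigma^2)^{-2/5}$ | ✓ |

Section II reviews SGLML and the related analysis. Section III describes the tuning procedure. Section IV contains the results and proofs, and Section V concludes.

## II. Preliminaries and Related Works

Let $\mathcal X\subset\mathbb R^p$ be compact with Euclidean diameter $d>0$. Let $D=\{z_i=(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$. In the model $Y=f^*(X)+\epsilon$ of [1], the noise has conditional mode zero and the target is $\mathbf g^*=\nabla f^*$.

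### A. GL With the Mode-Induced Loss

Given a modal kernel $\phi$, a scale $\sigma>0$ and a weight function $w$, the loss of $\mathbf g:\mathcal X\to\mathbb R^p$ is

$$\ell(\mathbf g,(\mathbf x,y),(\mathbf u,v))=\frac{w(\mathbf x,\mathbf u)}{\sigma}\left[\phi(0)-\phi\left(\frac{y-v-\mathbf g(\mathbf u)^T(\mathbf x-\mathbf u)}{\sigma}\right)\right].\tag{1}$$

The risk is $\mathcal E(\mathbf g)=\mathbb E\,\ell(\mathbf g,z,z')$ for independent $z,z'\sim\rho$. The empirical risk is $\mathcal E_D(\mathbf g)=n^{-2}\sum_{i,j}\ell(\mathbf g,z_i,z_j)$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and write $K_{\mathbf x}=K(\cdot,\mathbf x)$. The space $\mathcal H^p_{K,D}$ consists of all $\mathbf g$ with components $g_l=\sum_{t=1}^n\alpha_{lt}K_{\mathbf x_t}$. The penalty $\Omega(\mathbf g)$ is the minimum of $\sum_l\pi_l\|\boldsymbol\alpha_l\|_2$ over these representations, where $\pi_l>0$ are fixed weights. As in [1], the SGLML estimator is a global minimizer

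$$\hat{\mathbf g}_\lambda\in\mathop{\arg\min}_{\mathbf g\in\mathcal H^p_{K,D}}\{\mathcal E_D(\mathbf g)+\lambda\Omega(\mathbf g)\}.\tag{2}$$

By rescaling $\lambda$, we may and do take $\min_l\pi_l=1$. For $\delta\in(0,1)$, put $\eta_\delta=\sqrt{\ln(2/\delta)/n}$.

### B. Existing Error Bound

Theorem 1 of [1] assumes bounded responses, a Hölder input density and $\mathbf g^*\in\mathcal H_K^p$. It also assumes that $\mathbf K=(K(\mathbf x_i,\mathbf x_j))_{i,j}$ has operator norm $\|\mathbf K\|=O(n^\mu)$ with $\mu\in[0,1)$. It states that, with confidence $1-\delta$,

$$\mathcal E(\hat{\mathbf g}_\lambda)+\lambda\Omega(\hat{\mathbf g}_\lambda)-\mathcal E(\mathbf g^*)-\lambda\sum_l\pi_l\|g_l^*\|_K^2\lesssim\frac{p}{\sigma^2\sqrt n}+\frac{n^{\mu/2}}{\lambda\sigma^3\sqrt n}+\frac{\eta_\delta}{\sigma}.\tag{3}$$

Optimizing $\lambda$ gives the first row of Table I.

For $\lambda=n^{-\nu}$ and $\sigma=n^{-\zeta}$, the same theorem also lists the order $n^{-(1-\mu-3\zeta-\nu)/2}$. Substitution in (3) gives $n^{-(1-\mu)/2+3\zeta+\nu}$ instead, so we compare with (3). At fixed $\sigma$, even the listed order would give only $n^{-(1-\mu)/3}$ for the excess risk.

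The eigenvalue condition is restrictive. Every unit vector $f\in\mathcal H_K$ satisfies $\|\mathbf K\|\ge\sum_if(\mathbf x_i)^2$. For fixed $K$ and $\rho_{\mathcal X}$, the law of large numbers therefore forces $\mu=1$, unless every function in $\mathcal H_K$ vanishes almost everywhere. At $\mu=1$, (3) gives no convergence.

### C. Related Analysis Techniques

Bounds for other pairwise problems appear in [8], [9], and modal additive models are analyzed in [7]. They do not treat the estimator (2).

We use several known tools. Symmetrization over a pooled sample for data-dependent classes is due to [10], [11], and the reduction of a U-statistic to independent pairs to [12]. Our entropy estimate uses Maurey's randomization [13] and is a block version of the convex hull estimates of Ball and Pajor [14]. Dimension-free Rademacher bounds for group penalties were obtained in [15]. The comparison function in Proposition 3 is an extrapolation along a regularization path, in the spirit of Richardson's method [16].

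## III. Parameter Tuning for SGLML

### A. Normalized Parameters

The analysis is simplest in terms of

$$\tau=\frac{\lambda\sigma^2}{d\sqrt n},\qquad r(\mathbf f)=\frac{d\sqrt n}{\sigma}\Omega(\mathbf f),\qquad\beta(\mathbf g)=\frac d\sigma\sum_{l=1}^p\sqrt{\pi_l}\,\|g_l\|_K.\tag{4}$$

Problem (2) is then the minimization of $\sigma\mathcal E_D(\mathbf f)+\tau r(\mathbf f)$. Throughout, $\lambda$ and $\tau$ are linked by (4).

### B. Hold-Out Algorithm

The following standard procedure uses $2n$ observations. It needs no knowledge of the target or of the spectrum of $K$.

**Algorithm 1: Hold-out SGLML**

*Require:* independent samples $D$ and $D'$, each of size $n$.

1) Compute $\hat{\mathbf g}_\lambda$ from $D$ for $\tau=2^{-k}$, $k=0,1,\dots,\lceil\log_2n\rceil^2$.
2) Return a candidate $\tilde{\mathbf g}$ with the smallest value of $\mathcal E_{D'}$.

## IV. Learning Theory Analysis

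For a finitely supported probability measure $Q$ on $\mathcal X$, define $T_Qf=\int f(\mathbf x)K_{\mathbf x}\,dQ(\mathbf x)$ on $\mathcal H_K$. Let $\mathsf n(A,t)$ be the number of singular values of an operator $A$ that exceed $t$.

*Assumption 1:* We have $0\le w\le1$ and $K(\mathbf x,\mathbf x)\le1$. The function $\phi$ is $L_1$-Lipschitz, and $0\le\phi\le\phi_0:=\phi(0)$.

*Assumption 2:* There are $\gamma\in(0,1]$ and $\kappa\ge1$ such that $\mathsf n(T_Q,t)\le\kappa t^{-\gamma}$ for all $Q$ and $t>0$.

Assumption 1 is part of the assumptions of [1]. Since $\operatorname{tr}T_Q\le1$, **Assumption 2 always holds with $\gamma=\kappa=1$**. Smaller values of $\gamma$ describe smoother kernels.

*Assumption 3:* The derivative $\phi'$ exists and is $L_2$-Lipschitz, with $L_2>0$.

*Assumption 4:* The function $\phi$ is even, is nonincreasing on $[0,\infty)$, and vanishes at infinity. For some $c_\phi>0$, $-\phi'(t)\ge c_\phi t$ on $[0,1]$.

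Assumption 3 is not needed for Theorem 1, and Assumption 4 is used only for the lower bounds. The Gaussian, logistic and sigmoid kernels used in [1] satisfy both.

The letters $C,c$ denote positive constants that depend only on $\phi$ and $\gamma$ and may change between occurrences. Put

$$n_\gamma=\frac{n}{\kappa p^{1-\gamma}},\qquad J(R)=\sqrt{\frac{R^\gamma}{n_\gamma}},\qquad S(t)=(n_\gamma t^\gamma)^{-\frac1{2-\gamma}}.$$

Then $S(J(R)/R)=J(R)$. For $\gamma=\kappa=1$, we have $n_\gamma=n$ and $S(t)=1/(nt)$.

### A. Sample Error

Let $\mathcal N(F,\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$ that cover $F$. We recall the bounded differences inequality and Dudley's entropy bound [17].

*Lemma 1:* (i) If a function $G$ of independent variables changes by at most $c_i$ when its $i$th argument changes, then $\mathbb Ee^{\xi(G-\mathbb EG)}\le\exp(\xi^2\sum_ic_i^2/8)$ for all real $\xi$.

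(ii) If $F\subset\mathbb R^m$ lies in a ball of radius $a$ and $\varsigma_i$ are independent uniform signs, then $\mathbb E\sup_{v\in F}\sum_i\varsigma_iv_i\le C\int_0^a\sqrt{\ln\mathcal N(F,\varepsilon)}\,d\varepsilon$.

We have $0\le\sigma\ell\le\phi_0$, and the diagonal terms of $\mathcal E_D$ vanish. By part (i), each fixed $\mathbf g$ therefore satisfies, with confidence $1-\delta$,

$$\sigma|\mathcal E_D(\mathbf g)-\mathcal E(\mathbf g)|\le C\eta_\delta.\tag{5}$$

The next lemma bounds the entropy of a convex hull of ellipsoids. At $\gamma=1$, the bound involves neither $p$ nor a logarithm.

*Lemma 2:* Let $A_1,\dots,A_p$ be matrices with $m$ rows. Suppose that $\|A_l\|\le v_l$ and $\mathsf n(A_l,t)\le2\kappa(v_l/t)^\gamma$ for all $t>0$, where $\sum_lv_l^2\le1$. Then $F=\{\sum_lA_lh_l:\sum_l\|h_l\|_2\le1\}$ satisfies

$$\ln\mathcal N(F,\varepsilon)\le C\kappa p^{1-\gamma}\varepsilon^{-\gamma},\qquad\varepsilon>0.$$

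*Proof:* We may assume that all $v_l>0$. Write a point of $F$ as $\sum_lb_lA_le_l$ with $\|e_l\|_2\le1$, $b_l\ge0$ and $\sum_lb_l\le1$.

Let $\Delta_l=\varepsilon^2/v_l^2$. Round each $b_l$, independently and without bias, to a neighboring multiple $\tilde b_l$ of $\Delta_l$. Then $\operatorname{Var}\tilde b_l\le\Delta_lb_l$, so

$$\mathbb E\Big[\varepsilon^{-2}\Big\|\sum_l(\tilde b_l-b_l)A_le_l\Big\|_2^2+\sum_l\tilde b_l\Big]\le2.$$

Hence some rounding moves the point by at most $\sqrt2\varepsilon$ and has $\sum_l\tilde b_l\le2$.

For any $t>0$, the number of nonnegative lattice vectors $\tilde b$ with sum at most $2$ is bounded by

$$e^{2t}\prod_l\frac1{1-e^{-t\Delta_l}}\le e^{2t}\prod_l\Big(1+\frac{v_l^2}{t\varepsilon^2}\Big)\le e^{2t}\Big(1+\frac1{pt\varepsilon^2}\Big)^p.$$

Take $y=1/(p\varepsilon)$ and $t=py^\gamma$. Since $\ln(1+y^{2-\gamma})\le2y^\gamma/\gamma$, the logarithm of this number is at most $Cp^{1-\gamma}\varepsilon^{-\gamma}$.

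Now fix $\tilde b$. The points $\sum_l\tilde b_lA_le_l$ lie in the image of the unit ball under the block matrix

$$M=\big[(2\tilde b_1)^{1/2}A_1,\dots,(2\tilde b_p)^{1/2}A_p\big].$$

Put $c_l=(2\tilde b_l)^{1/2}v_l$. Then $\sum_lc_l\le2$, and so $\sum_lc_l^\gamma\le2p^{1-\gamma}$.

For $u>0$, block $l$ has at most $2\kappa(c_l/u)^\gamma$ singular values above $u$. The squares of its other singular values sum to at most $\int_0^u4\kappa y(c_l/y)^\gamma dy\le4\kappa c_l^\gamma u^{2-\gamma}$. Splitting every block in this way gives $M=M'+M''$ with

$$\mathsf n(M,u)\le\operatorname{rank}M'+u^{-2}\|M''\|_F^2\le12\kappa p^{1-\gamma}u^{-\gamma}.$$

Project the ellipsoid onto its semiaxes of lengths $s_j>\varepsilon$. This moves each point by at most $\varepsilon$. By volume comparison, the projection has an $\varepsilon$-net whose cardinality has logarithm at most

$$\sum_{s_j>\varepsilon}\ln\frac{3s_j}\varepsilon=\mathsf n(M,\varepsilon)\ln3+\int_\varepsilon^\infty\mathsf n(M,u)\frac{du}u\le C\kappa p^{1-\gamma}\varepsilon^{-\gamma}.$$

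The union of these nets over $\tilde b$ covers $F$ at radius $4\varepsilon$. Rescaling $\varepsilon$ proves the lemma. ■

*Proposition 1:* Under Assumptions 1 and 2, with confidence $1-\delta$, all $\mathbf f\in\mathcal H^p_{K,D}$ satisfy

$$\sigma\{\mathcal E(\mathbf f)-\mathcal E_D(\mathbf f)\}\le C\{J(r(\mathbf f))+\eta_\delta\}.$$

*Proof:* The U-statistic $U_D=\frac n{n-1}\mathcal E_D$ is unbiased for $\mathcal E$, and $\sigma|U_D-\mathcal E_D|\le\phi_0/n$. Fix $R>0$ and set

$$\Gamma_R=\sup\{\sigma(\mathcal E(\mathbf f)-U_D(\mathbf f)):\mathbf f\in\mathcal H^p_{K,D},\ r(\mathbf f)\le R\}.$$

Let $D'=\{z_i'\}$ be an independent copy of $D$, and let $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_{2n}$ be the pooled inputs. Let $\mathcal G$ consist of all $\mathbf f$ with

$$f_l=\sum_{t=1}^{2n}\alpha_{lt}K_{\tilde{\mathbf x}_t},\qquad\frac{d\sqrt n}{\sigma}\sum_l\|\boldsymbol\alpha_l\|_2\le R.$$

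This class contains the one defining $\Gamma_R$, and it is invariant under permutations of the pooled sample.

Put $m=\lfloor n/2\rfloor$. The difference $U_{D'}-U_D$ is the average, over permutations of $\{1,\dots,n\}$, of the corresponding means over $m$ disjoint pairs. Apply Jensen's inequality first to the expectation over $D'$ and then to this average. Then exchange the $i$th pairs of $D$ and $D'$ according to a random sign $\varsigma_i$. By the invariance of $\mathcal G$, for $\xi>0$,

$$\mathbb Ee^{\xi\Gamma_R}\le\mathbb E\exp\Big(\xi\sup_{\mathbf f\in\mathcal G}\frac\sigma m\sum_{i=1}^m\varsigma_i\big[\ell(\mathbf f,z'_{2i-1},z'_{2i})-\ell(\mathbf f,z_{2i-1},z_{2i})\big]\Big)\le\mathbb Ee^{2\xi W}.$$

Here $W=\sup_{\mathbf f\in\mathcal G}\frac\sigma m\sum_i\varsigma_i\ell(\mathbf f,z_{2i-1},z_{2i})$, and the last step uses Cauchy–Schwarz and symmetry.

Condition on the pooled sample. Let $a_{il}=(x_{2i-1,l}-x_{2i,l})/d$ and $v_l^2=m^{-1}\sum_ia_{il}^2$, so that $\sum_lv_l^2\le1$. Define $B:\mathbb R^{2n}\to\mathcal H_K$ and $B_l:\mathcal H_K\to\mathbb R^m$ by

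$$Bh=\frac1{\sqrt{2n}}\sum_th_tK_{\tilde{\mathbf x}_t},\qquad B_lf=\frac1{\sqrt m}\big(a_{il}f(\mathbf x_{2i})\big)_{i\le m}.$$

Then $BB^*=T_Q$ and $B_l^*B_l=v_l^2T_{Q_l}$ for finitely supported probability measures $Q,Q_l$. The matrix $A_l=B_lB$ therefore has norm at most $v_l$. If $v_l>0$, it also satisfies

$$\mathsf n(A_l,v_lt)\le\mathsf n(B_l,v_l\sqrt t)+\mathsf n(B,\sqrt t)\le2\kappa t^{-\gamma}.$$

For $\mathbf f\in\mathcal G$, set $h_l=d\sqrt{2n}\,\boldsymbol\alpha_l/\sigma$. With $F$ as in Lemma 2,

$$\frac1{\sigma\sqrt m}\big(\mathbf f(\mathbf x_{2i})^T(\mathbf x_{2i-1}-\mathbf x_{2i})\big)_{i\le m}=\sum_lA_lh_l\in\sqrt2R\,F.$$

The loss vector $m^{-1/2}(\sigma\ell(\mathbf f,z_{2i-1},z_{2i}))_{i\le m}$ is an $L_1$-Lipschitz function of this vector, and its norm is at most $\phi_0$. Lemmas 1(ii) and 2 give $\mathbb E_\varsigma W\le CJ(R)$ for every pooled sample.

Changing one sign changes $W$ by at most $2\phi_0/m$. Lemma 1(i) thus yields $\mathbb Ee^{\xi\Gamma_R}\le\exp(C\xi J(R)+2\xi^2\phi_0^2/m)$. Consequently,

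$$\operatorname{Prob}\big\{\Gamma_R>CJ(R)+\phi_0\sqrt{8u/m}\big\}\le e^{-u},\qquad u>0.$$

For $k\ge1$, apply this with $J(R_k)=\sqrt{k/n}$ and $u=k+\ln(1/\delta)$. The failure probabilities sum to less than $\delta$. Given $\mathbf f$, the least $k$ with $r(\mathbf f)\le R_k$ satisfies $\sqrt{k/n}\le J(r(\mathbf f))+n^{-1/2}$, which gives the claim. ■

### B. Error Bound for a Given Regularization Parameter

Define the seminorm $\|\mathbf f\|_D=(d/\sigma)\big(n^{-1}\sum_j\|\mathbf f(\mathbf x_j)\|_2^2\big)^{1/2}$. By (1) and Cauchy–Schwarz,

$$\sigma|\mathcal E_D(\mathbf f)-\mathcal E_D(\mathbf g)|\le L_1\|\mathbf f-\mathbf g\|_D.\tag{6}$$

*Proposition 2:* Let $\mathbf g\in\mathcal H_K^p$, and let $\beta>0$ satisfy $\beta\ge\beta(\mathbf g)$. For every sample and every $\varepsilon>0$, there is $\mathbf g_\varepsilon\in\mathcal H^p_{K,D}$ with

$$\|\mathbf g_\varepsilon-\mathbf g\|_D\le\varepsilon,\qquad r(\mathbf g_\varepsilon)\le\beta^2/\varepsilon.$$

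*Proof:* Let $T$ be the operator $T_Q$ for the empirical input distribution. Put $u_l=\sqrt{\pi_l}\,\varepsilon/\beta$, and let $P_l$ be the spectral projection of $T$ onto $(u_l^2,\infty)$. Take $\mathbf g_\varepsilon=(P_lg_l)_{l\le p}$.

The empirical $L^2$ norm of $g_l-P_lg_l$ equals $\|T^{1/2}(I-P_l)g_l\|_K$, which is at most $u_l\|g_l\|_K$. Next, let $h_l=T^{-1}P_lg_l$, with the inverse taken on the range of $P_l$. Then $P_lg_l=Th_l$ has coefficients $\alpha_{lt}=h_l(\mathbf x_t)/n$, and

$$\sqrt n\|\boldsymbol\alpha_l\|_2=\|T^{1/2}h_l\|_K\le\|g_l\|_K/u_l.$$

Summing these estimates over $l$ as in (4) proves both bounds. ■

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\rho$ be arbitrary. Fix $\mathbf g\in\mathcal H_K^p$ and a positive $\beta\ge\beta(\mathbf g)$. With confidence $1-\delta$, simultaneously for all $\lambda>0$ and $\theta\in(0,1]$,

$$\mathcal E(\hat{\mathbf g}_\lambda)+(1-\theta)\lambda\Omega(\hat{\mathbf g}_\lambda)-\mathcal E(\mathbf g)\le\frac C\sigma\big\{\beta\sqrt\tau+S(\theta\tau)+\eta_\delta\big\}.\tag{7}$$

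In particular, put $\Theta=\kappa p^{1-\gamma}\beta^{2\gamma}/n$. The choice $\tau=\beta^{-2}\Theta^{2/(2+\gamma)}$ gives

$$\mathcal E(\hat{\mathbf g}_\lambda)-\mathcal E(\mathbf g)\le\frac C\sigma\big\{\Theta^{\frac1{2+\gamma}}+\eta_\delta\big\}.\tag{8}$$

*Proof:* Work on the event where Proposition 1 and (5) hold, each with $\delta/2$ in place of $\delta$. Maximizing over $R$ shows that $CJ(R)-tR\le C_1S(t)$ for all $R\ge0$ and $t>0$, where $C_1$ depends only on $\phi$ and $\gamma$. Apply this with $R=r(\hat{\mathbf g}_\lambda)$ and $t=\theta\tau$, and use the minimality of $\hat{\mathbf g}_\lambda$. For every $\mathbf f\in\mathcal H^p_{K,D}$, we obtain

$$\begin{aligned}&\sigma\{\mathcal E(\hat{\mathbf g}_\lambda)-\mathcal E(\mathbf g)\}+(1-\theta)\tau r(\hat{\mathbf g}_\lambda)\\&\qquad\le\sigma\{\mathcal E_D(\mathbf f)-\mathcal E_D(\mathbf g)\}+\tau r(\mathbf f)+C_1S(\theta\tau)+C\eta_\delta.\end{aligned}\tag{9}$$

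Take $\mathbf f=\mathbf g_\varepsilon$ with $\varepsilon=\beta\sqrt\tau$. Then (6) and Proposition 2 give (7). For the stated $\tau$, we have $\beta\sqrt\tau=S(\tau)=\Theta^{1/(2+\gamma)}$, so $\theta=1$ gives (8). ■

*Remark 1:* Take $\gamma=\kappa=1$ and $\mathbf g=\mathbf g^*$, and let $p^*$ be the number of nonzero components of $\mathbf g^*$. By Cauchy–Schwarz and Young's inequality, (7) yields

$$\begin{aligned}&\mathcal E(\hat{\mathbf g}_\lambda)+(1-\theta)\lambda\Omega(\hat{\mathbf g}_\lambda)-\mathcal E(\mathbf g^*)-\lambda\sum_l\pi_l\|g_l^*\|_K^2\\&\qquad\le C\Big\{\frac{dp^*}{\sigma^2\sqrt n}+\frac d{\theta\lambda\sigma^3\sqrt n}+\frac{\eta_\delta}\sigma\Big\}.\end{aligned}$$

With $\theta=1$, this bounds the excess risk as (3) does, but without $n^{\mu/2}$ and with $p^*$ in place of $p$.

It also implies (3) with the full penalty. Comparing $\hat{\mathbf g}_\lambda$ with zero and using (6) gives

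$$\tau r(\hat{\mathbf g}_\lambda)\le\min\{\phi_0,\ L_1\|\mathbf K\|\,r(\hat{\mathbf g}_\lambda)/n\}.$$

Thus $\hat{\mathbf g}_\lambda=0$ unless $n\tau\le L_1\|\mathbf K\|$. In either case, $\tau r(\hat{\mathbf g}_\lambda)\le\phi_0L_1\|\mathbf K\|/(n\tau)$. If $\|\mathbf K\|=O(n^\mu)$, choosing $\theta=n^{-\mu/2}$ and adding $\theta\lambda\Omega(\hat{\mathbf g}_\lambda)$ to both sides recovers (3).

### C. Error Bound for Hold-Out Tuning

The rate (8) is limited by the approximation error $L_1\varepsilon$. For a smooth loss, the linear part of this error is either $O(\varepsilon^2)$ from above, or it reveals a descent direction. In the second case, a long step in that direction gains enough to pay for its own sample error. The next proposition makes this precise.

*Proposition 3:* Let Assumptions 1–3 hold. Let $\mathbf g\in\mathcal H_K^p$, $\beta\ge\max\{1,\beta(\mathbf g)\}$, $\Theta=\beta^{2\gamma}/n_\gamma\le1$ and $A\ge\phi_0$. For every sample, there are $\mathbf f\in\mathcal H^p_{K,D}$ and $R\ge\max\{1,r(\mathbf f)\}$ such that $J(R)\le1$ and

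$$\sigma\{\mathcal E_D(\mathbf f)-\mathcal E_D(\mathbf g)\}+AJ(R)\le(201L_2+7A)\,\Theta^{\frac2{4+\gamma}}.\tag{10}$$

*Proof:* Let the linear functional $\Lambda$ be the derivative of $\sigma\mathcal E_D$ at $\mathbf g$. Then $|\Lambda(\mathbf h)|\le L_1\|\mathbf h\|_D$, and Taylor's formula gives

$$\sigma\{\mathcal E_D(\mathbf f)-\mathcal E_D(\mathbf g)\}\le\Lambda(\mathbf f-\mathbf g)+\tfrac12L_2\|\mathbf f-\mathbf g\|_D^2.\tag{11}$$

Set $\varepsilon=\Theta^{1/(4+\gamma)}$ and $R_0=\beta^2/\varepsilon$. Then $R_0\ge1$ and $J(R_0)=\varepsilon^2\le1$. For each integer $k\ge0$, Proposition 2 provides $\mathbf f_k$ with

$$\|\mathbf f_k-\mathbf g\|_D\le2^{-k}\varepsilon,\qquad r(\mathbf f_k)\le2^kR_0.$$

Write $\Lambda_k=\Lambda(\mathbf f_k-\mathbf g)$ and $M=200L_2+6A$. If $\Lambda_0\le M\varepsilon^2$, then (11) proves the claim with $\mathbf f=\mathbf f_0$ and $R=R_0$.

Otherwise, let $k$ be the largest integer with $\Lambda_k>M\varepsilon^22^{-k/3}$. It exists because $|\Lambda_k|\le L_1\varepsilon2^{-k}$. By maximality, $\Lambda_{k+1}\le2^{-1/3}\Lambda_k\le\frac45\Lambda_k$. Define

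$$t=10\cdot2^{5k/3},\qquad\mathbf f=\mathbf f_k+t(\mathbf f_{k+1}-\mathbf f_k),\qquad R=3t2^kR_0.$$

The triangle inequality gives $r(\mathbf f)\le R$ and $\|\mathbf f-\mathbf g\|_D\le2t2^{-k}\varepsilon$. Hence

$$\begin{aligned}\Lambda(\mathbf f-\mathbf g)&\le(1-t/5)\Lambda_k\le-t\Lambda_k/10\le-M2^{4k/3}\varepsilon^2,\\ \tfrac12L_2\|\mathbf f-\mathbf g\|_D^2&\le200L_2\,2^{4k/3}\varepsilon^2,\\ J(R)&=(30\cdot2^{8k/3})^{\gamma/2}\varepsilon^2\le6\cdot2^{4k/3}\varepsilon^2.\end{aligned}$$

By (11) and the choice of $M$, the left side of (10) is nonpositive. This also gives $AJ(R)\le\sigma\mathcal E_D(\mathbf g)\le\phi_0$, so $J(R)\le1$. ■

*Theorem 2:* Let Assumptions 1–3 hold, and let $\rho$ be arbitrary. Fix $\mathbf g\in\mathcal H_K^p$ and $\beta\ge\max\{1,\beta(\mathbf g)\}$, and put $\Theta=\kappa p^{1-\gamma}\beta^{2\gamma}/n$. With confidence $1-\delta$, the output of Algorithm 1 satisfies

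$$\mathcal E(\tilde{\mathbf g})-\mathcal E(\mathbf g)\le\frac C\sigma\big\{\Theta^{\frac2{4+\gamma}}+\eta_\delta\big\}.\tag{12}$$

*Proof:* We have $\Theta\ge1/n$ and $0\le\sigma\mathcal E\le\phi_0$. After enlarging $C$, we may therefore assume $\Theta\le1$ and $n\ge2^{1/\gamma}$.

Apply Proposition 3 with $A=\max\{\phi_0,C_1+2\}$. Since $R\ge1$ and $J(R)\le1$, we have $n^{-1/\gamma}\le J(R)/R\le1$. The grid thus contains a value $\tau\in[J(R)/R,\,2J(R)/R]$. For this value,

$$\tau r(\mathbf f)+C_1S(\tau)\le AJ(R).$$

By (9) with $\theta=1$ and by (10), some candidate satisfies (12) with confidence $1-\delta/2$.

Now condition on $D$, apply (5) on $D'$ to each candidate, and take a union bound. With confidence $1-\delta/2$, the value $\sigma\mathcal E(\tilde{\mathbf g})$ exceeds that of the best candidate by at most

$$C\eta_\delta+C\sqrt{\ln(1+\lceil\log_2n\rceil^2)/n}.$$

The last term is at most $Cn^{-2/(4+\gamma)}\le C\Theta^{2/(4+\gamma)}$. ■

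For $\gamma=\kappa=1$ and $\beta$ of order $1/\sigma$, the bounds (8) and (12) are the rates in Table I.

### D. Lower Bounds

We now show that both theorems are sharp, even when the comparison function is the gradient of the conditional mode. Fix $\gamma\in(0,1]$ and $\zeta\in[0,1/(2\gamma))$, and take

$$p=1,\qquad\mathcal X=[0,1],\qquad w(x,u)=e^{-(x-u)^2/2},\qquad\sigma=n^{-\zeta}.$$

Assumption 4 implies $\phi(1)>0$. Fix $L\ge4$ with $\phi(L/4)\le\phi(1)/20$. Call $(K,\rho)$ *admissible* if:

- $K$ satisfies Assumptions 1 and 2 with $\kappa=2$;
- $\rho_{\mathcal X}$ has a Lipschitz density and $|Y|\le2L$;
- the conditional density of $Y$ has a unique mode $f^*(x)$, and $g^*=(f^*)'$ has $\|g^*\|_K=1$.

For such pairs, $\beta(g^*)=1/\sigma$ and $\Theta=2/(n\sigma^{2\gamma})$. As usual in worst-case bounds, the pairs constructed below depend on $n$.

*Theorem 3:* Let $\phi$ satisfy Assumptions 1, 3 and 4. There is $c>0$ such that the following statements hold for all large $n$ and all choices of minimizers in (2).

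(i) There are a number $\lambda_*>0$ and admissible pairs $(K,\rho_1)$, $(K,\rho_2)$ with the same marginal and the same $f^*$ such that

$$\mathcal E(\hat g_\lambda)-\mathcal E(g^*)\ge c\,\sigma^{-1}(n\sigma^{2\gamma})^{-\frac1{2+\gamma}}$$

holds simultaneously for all $\lambda\le\lambda_*$ under $\rho_1$, and simultaneously for all $\lambda>\lambda_*$ under $\rho_2$, in each case with probability $1-o(1)$.

(ii) There is an admissible pair $(K,\rho)$ such that, with probability $1-o(1)$,

$$\inf_{\lambda>0}\mathcal E(\hat g_\lambda)-\mathcal E(g^*)\ge c\,\sigma^{-1}(n\sigma^{2\gamma})^{-\frac2{4+\gamma}}.$$

*Proof:* We construct one cell that is underfitted when $\lambda$ is large and $N$ cells that are overfitted when $\lambda$ is small.

Take $q=1$ for (i) and $q=2$ for (ii). Let $c_0\in(0,1)$ be a constant to be fixed in Step 6. The constants introduced before that choice do not depend on $c_0$. Set

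$$\varepsilon=\Big(\frac{c_0}{n\sigma^{2\gamma}}\Big)^{\frac1{2q+\gamma}},\quad\varrho=\varepsilon^q,\quad N=\lceil n\varrho^2\rceil,\quad\iota=n^{-2},\quad\omega=\frac{\phi(1)}{1000\phi_0}.$$

Then $n\varrho^2=c_0(\sigma^2\varepsilon)^{-\gamma}$. Both $N$ and $n/N$ grow polynomially in $n$, and $\iota=o(\varrho)$.

*Step 1: A function with two peaks.* For $|\xi|\le1$, define

$$H_\xi(t)=\frac{1-\xi}2\phi(t)+\frac{1+\xi}2\phi(t-L).$$

Since $\phi$ is even,

$$H_\xi(L-t)-H_\xi(t)=\xi\{\phi(t)-\phi(t-L)\}.\tag{13}$$

Call $t$ *central* if $\phi(t)\ge\phi_0/4$. A central point satisfies $|t|<L/4$ and $\phi(t)-\phi(t-L)\ge\phi_0/5$.

Let $t^\circ$ be a global maximizer of $H_{-\varrho}$, so that $H_{-\varrho}(t^\circ)\ge\phi_0/2$. Then

$$H_{-\varrho}(t^\circ)-H_{-\varrho}(t)\ge\frac{\varrho\phi_0}5\,\mathbf 1\{t\text{ is not central}\}.\tag{14}$$

Indeed, if $L-t$ is central, this follows from (13). If neither $t$ nor $L-t$ is central, then $H_{-\varrho}(t)\le\phi_0/4$. In particular, (14) shows that $t^\circ$ is central.

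*Step 2: Kernel and distributions.* Choose continuous functions $e_0,\dots,e_N:[0,1]\to[0,1]$ with disjoint supports in $[0,\iota]$, such that $e_j=1$ on a nondegenerate interval $I_j$. Let $I_*=[1-\iota,1]$. Let $\rho_{\mathcal X}$ have a Lipschitz density with mass $\omega$ on $I_0$, mass $\omega/N$ on each $I_j$ for $j\ge1$, and mass $1-2\omega$ on $I_*$. Define

$$K(x,u)=\sum_{j=0}^Nk_je_j(x)e_j(u),\qquad k_0=\sigma^2\varepsilon^2,\qquad k_1=\dots=k_N=N^{1-1/\gamma}.$$

The eigenvalues of $T_Q$ are $k_j\int e_j^2dQ\le1$. For $t<1$, at most $1+\min\{N,k_1/t\}\le2t^{-\gamma}$ of them exceed $t$. This verifies Assumption 2. Put $g^*=\sigma\varepsilon e_0$ and $f^*(x)=\int_0^xg^*$, so that $\|g^*\|_K=1$.

The response has a parameter $b\in\{\varepsilon,1\}$. Given $X=x$, draw a label $V$ as follows.

- On $I_0$, let $V=b$.
- On $I_j$ with $j\ge1$, let $V=-t^\circ$ with probability $(1+\varrho)/2$, and $V=L-t^\circ$ otherwise.
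- Elsewhere, let $V=0$.

Let $U$ be independent with density $(1-|u|)_+$. With probability $1-\iota$, set $Y=\sigma(\iota U-V)$. Otherwise set $Y=f^*(x)+\sigma\iota^2U/2$.

The first mixture component has height at most $(\sigma\iota)^{-1}$ and Lipschitz constant at most $(\sigma\iota)^{-2}$. The second, including its weight $\iota$, is a triangle with larger height and larger slope. Hence $f^*(x)$ is the unique mode, and the pair is admissible.

*Step 3: A likely event.* Let $n_j$ and $n_*$ count the inputs in $I_j$ and $I_*$. For $j\ge1$, let $(1+\xi_j)/2$ be the fraction of labels in $I_j$ that equal $L-t^\circ$. With probability $1-o(1)$:

(a) no response comes from the second mixture component;

(b) every count is within one percent of its mean, and $|\xi_j|\le1/3$ for all $j\ge1$;

(c) $N^{-1}\sum_{j\ge1}|\xi_j|\le C\varrho$, and at least $N/3$ indices satisfy $\xi_j\ge\varrho$.

Part (a) holds because $n\iota\to0$. Part (b) follows from Chernoff bounds and a union bound.

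For (c), condition on inputs whose counts are as in (b). The $\xi_j$ are independent, with mean $-\varrho$ and variance $(1-\varrho^2)/n_j\le C\varrho^2$. Also $2\varrho\sqrt{n_j}\le2\sqrt{1.01\omega}<0.1$. The Berry–Esseen theorem therefore gives $\operatorname{Prob}\{\xi_j\ge\varrho\}\ge0.45$ for all $j$ when $n$ is large. Both parts of (c) now follow from Chebyshev's inequality.

We work on this event from now on.

*Step 4: Reduction of the objective.* Every element of $\mathcal H_K$ has the form $g_a=\sigma\sum_ja_je_j$. Representing $g_a$ requires $k_j\sum_{x_t\in I_j}\alpha_t=\sigma a_j$. The coefficient vector of least norm is constant on each $I_j$ and zero on $I_*$, so

$$r(g_a)=\Big(\sum_{j=0}^N\frac n{n_j}\frac{a_j^2}{k_j^2}\Big)^{1/2}.\tag{15}$$

Consider an ordered pair $((x,y),(u,v))$ of observations with $x\in I_*$ and $u\in I_j$. Its weight is $e^{-1/2}+O(\iota)$. The argument of $\phi$ in (1) is $V-a_j(x-u)+O(\iota)$, where $V$ is the label at $u$. Here $|V|\le5L/4$ and $1-2\iota\le x-u\le1$.

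We claim that every minimizer has $\max_j|a_j|\le2L$. If $|a_j|>2L$, then $\phi\le\phi(1)/20$ on all the pairs just described. After $a_j$ is replaced by zero, the average of $\phi$ on them is at least $\phi(1)/12-O(\iota)$. For $j\ge1$ this uses (b) and the centrality of $t^\circ$, and for $j=0$ it uses $b\le1$.

The sum of $\sigma\ell$ over these pairs thus falls by at least $nn_j\phi(1)/100$. At most $3\omega nn_j$ other pairs are affected, and their sum rises by at most $3\omega nn_j\phi_0=0.003\,nn_j\phi(1)$. The penalty also falls, by (15). This proves the claim.

On the cube $\max_j|a_j|\le2L$, the value of $\sigma\ell$ for a pair with $x,u\in[0,\iota]$ varies by $O(\iota)$. Pairs with $u\in I_*$ do not depend on $a$. Write $t_j=a_j+t^\circ$ for $j\ge1$. Uniformly on the cube,

$$\sigma\mathcal E_D(g_a)=E_0-\frac{n_*}{n\sqrt e}\Big[\frac{n_0}n\phi(a_0-b)+\sum_{j\ge1}\frac{n_j}nH_{\xi_j}(t_j)\Big]+O(\iota),\tag{16}$$

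where $E_0$ does not depend on $a$.

The same formula holds for $\sigma\mathcal E$, with another constant $E_0$, the expected counts, and $\xi_j=-\varrho$. The second mixture component contributes only $O(\iota)$. Let $N_a$ be the number of noncentral $t_j$. Then (14) gives

$$\sigma\{\mathcal E(g_a)-\mathcal E(g^*)\}\ge\frac{\omega(1-2\omega)}{\sqrt e}\Big[\phi(\varepsilon-b)-\phi(a_0-b)+\frac{\varrho\phi_0}5\frac{N_a}N\Big]-O(\iota).\tag{17}$$

In the remaining steps, $g_a$ is a minimizer of (2).

*Step 5: Small regularization.* Suppose that $N_a<N/6$. By (c), at least $N/6$ indices have $t_j$ central and $\xi_j\ge\varrho$. Replace $t_j$ by $L-t_j$ at these indices. The new coefficients have absolute value at most $3L/2$, so they stay in the cube.

By (13) and (16), $\sigma\mathcal E_D$ falls by at least $c\varrho$. By (15) and the triangle inequality, $r$ rises by at most $CN^{1/\gamma}$. For a small constant $c_1>0$, this contradicts minimality whenever

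$$\tau\le\tau_*:=c_1\varrho N^{-1/\gamma}.$$

Thus $N_a\ge N/6$ for all $\tau\le\tau_*$. If $b=\varepsilon$, then $\phi(\varepsilon-b)-\phi(a_0-b)\ge0$, and the right side of (17) is at least $c\varrho$.

*Step 6: Large regularization.* Let $\tau>\tau_*$ and $b=\varrho/\varepsilon$. Since $|\phi'|\le L_2b$ on $[0,b]$ and $\phi$ is even and unimodal,

$$\phi(a_0-b)-\phi(b)\le L_2b|a_0|.$$

Since $t^\circ$ maximizes $H_{-\varrho}$, we also have $H_{\xi_j}(t_j)-H_{\xi_j}(t^\circ)\le\phi_0(|\xi_j|+\varrho)$. Comparing $g_a$ with zero and using (15), (16) and (c), we obtain

$$\frac{\tau_*}{k_0}|a_0|\le\tau r(g_a)\le\sigma\{\mathcal E_D(0)-\mathcal E_D(g_a)\}\le Cb(|a_0|+\varepsilon).$$

For large $n$, we have $N\le2c_0(\sigma^2\varepsilon)^{-\gamma}$, and hence $\tau_*/k_0\ge c_1(2c_0)^{-1/\gamma}b$. Fix $c_0$ so that $c_1(2c_0)^{-1/\gamma}\ge3C$. It follows that $|a_0|\le\varepsilon/2$. As $\varepsilon\le b\le1$, Assumption 4 gives

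$$\phi(\varepsilon-b)-\phi(a_0-b)\ge\int_{b-\varepsilon}^{b-\varepsilon/2}c_\phi t\,dt\ge\frac{c_\phi b\varepsilon}8=\frac{c_\phi\varrho}8.$$

The right side of (17) is again at least $c\varrho$.

For $q=1$, Steps 5 and 6 apply to the two distributions with $b=\varepsilon$ and $b=1$, respectively. This proves (i), with $\lambda_*$ corresponding to $\tau_*$. For $q=2$, both steps apply to the single distribution with $b=\varepsilon$. This proves (ii). ■

*Remark 2:* By part (i), the rate (8) cannot be improved by any $\lambda$ computed from $n$, $\sigma$, $K$, $\rho_{\mathcal X}$ and even $f^*$. By part (ii), the rate (12) cannot be improved even by an oracle that selects $\lambda$ using the true risk.

### E. Gradient Estimation

Chen et al. [1] leave open the passage from risk bounds to estimation of the target. Theorem 2 gives such a guarantee when the noise is independent of the input, with no moment or symmetry condition. The Fourier argument is adapted from the analysis of minimum error entropy in [18].

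*Corollary 1:* Let $K$ satisfy Assumptions 1 and 2, and let $\phi$ be the Gaussian, logistic or sigmoid kernel. Let $\mathcal X$ be convex with nonempty interior, and let $\rho_{\mathcal X}$ have a density bounded above and away from zero. Suppose that $\mathbf g^*\in\mathcal H_K^p$ is Lipschitz and that $\epsilon$ is independent of $X$. Fix $\sigma$ and take

$$w(\mathbf x,\mathbf u)=e^{-\|\mathbf x-\mathbf u\|_2^2/(2s^2)},\qquad s=n^{-\frac2{(4+\gamma)(p+4)}}.$$

Then, for a constant $C'$ independent of $n$ and $\delta$, with confidence $1-\delta$,

$$\int\min\{\|\tilde{\mathbf g}-\mathbf g^*\|_2^2,1\}\,d\rho_{\mathcal X}\le C's^2\sqrt{\ln(2/\delta)}.$$

*Proof:* Here $c',C'$ denote positive constants independent of $n$ and $\delta$. Each of the three kernels has a representation $\sigma^{-1}\phi(t/\sigma)=\int\cos(\xi t)\nu(\xi)\,d\xi$, where $\nu$ is positive, continuous and exponentially decaying. Let $\chi$ be the characteristic function of $\epsilon$, and put

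$$h(t)=\int(1-\cos\xi t)\,|\chi(\xi)|^2\nu(\xi)\,d\xi.$$

Since $|\chi|\ge1/2$ near zero, $c'\min\{t^2,1\}\le h(t)\le C't^2$.

Write $\mathbf e=\tilde{\mathbf g}-\mathbf g^*$ and $t=\mathbf e(\mathbf u)^T(\mathbf x-\mathbf u)$. The remainder $\upsilon=f^*(\mathbf x)-f^*(\mathbf u)-\mathbf g^*(\mathbf u)^T(\mathbf x-\mathbf u)$ is $O(\|\mathbf x-\mathbf u\|_2^2)$. The difference of two independent noise variables has characteristic function $|\chi|^2$, so

$$\begin{aligned}\mathcal E(\tilde{\mathbf g})-\mathcal E(\mathbf g^*)&=\iint w\,\{h(\upsilon-t)-h(\upsilon)\}\,d\rho_{\mathcal X}d\rho_{\mathcal X}\\&\ge c'\iint w\min\{t^2,1\}\,d\rho_{\mathcal X}d\rho_{\mathcal X}-C's^{p+4}.\end{aligned}$$

Restrict the inner integral to $\mathbf x=\mathbf u+s(\mathbf x'-\mathbf u)$, with $\mathbf x'$ in a fixed ball inside $\mathcal X$. There $w\ge e^{-d^2/2}$. On a fixed fraction of that ball, $|\mathbf e(\mathbf u)^T(\mathbf x'-\mathbf u)|\ge c'\|\mathbf e(\mathbf u)\|_2$. The last double integral is therefore at least $c's^{p+2}\int\min\{\|\mathbf e\|_2^2,1\}\,d\rho_{\mathcal X}$.

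Theorem 2 bounds the excess risk by $C's^{p+4}\sqrt{\ln(2/\delta)}$. Dividing by $s^{p+2}$ proves the claim. ■

## V. Conclusion

Over bounded kernels, the worst-case excess risk of SGLML with the usual modal kernels has order $\sigma^{-1}(n\sigma^2)^{-1/3}$ under the best tuning fixed in advance. Under hold-out it has order $\sigma^{-1}(n\sigma^2)^{-2/5}$, which no other choice of $\lambda$ improves. The upper bounds need no eigenvalue, density or noise condition, and they have no explicit dependence on the dimension.

As in [1], the results concern global minimizers. The lower bounds apply to SGLML and are not minimax bounds over all estimators. We have not shown that the factor $p^{1-\gamma}$ is sharp for $\gamma<1$, or that the rate in Corollary 1 is optimal.
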